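# A short proof of the convergence rate for functional principal components of discretely observed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wei and Yao bounded the $L^2$ risk of eigenfunctions with diverging index, estimated from noisy and discretely observed curves. We give a short, self-contained proof of their bound for the same estimator, assumptions and range of indices. The proof needs neither a perturbation series nor entrywise moment bounds for the covariance estimator. Splitting the measurements on each curve into two halves bounds the variance by a product of two one-dimensional quantities, and the bias follows from one operator identity. We also show that their accompanying claim, that the underlying event has probability tending to one, can fail for rough processes. We prove it under a smoothness condition. Under the original assumptions alone, we obtain the same bound on a larger event whose probability does tend to one.

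**Keywords:** Decoupling; eigengap; kernel smoothing; reduced resolvent.

## 1 Introduction

Functional data are modelled as random curves but recorded as finitely many noisy values per curve. Principal component analysis is the usual way to reduce their dimension; see Ramsay and Silverman (2005) and Hsing and Eubank (2015). In regression and other inverse problems, the number of retained components grows with the sample size $n$. One therefore needs to know how the error of the $j$th estimated eigenfunction depends on $j$.

For fully observed curves with polynomially decaying eigenvalues, Hall and Horowitz (2007) obtained the rate $j^2/n$, and Wahl (2020) gave a matching lower bound. For discrete observations, smoothers that pool all subjects were studied by Yao et al. (2005), Hall et al. (2006) and Li and Hsing (2010), with $j$ fixed. Diverging indices were treated by Zhou, Wei and Yao (2022), hereafter ZWY, whose Theorem 2 is the subject of this paper. Recently, Yan and Yao (2026) obtained minimax rates using a sieve estimator under sub-Gaussian assumptions, and Bourarach et al. (2026) studied a wavelet estimator on a common grid. Neither result covers the kernel estimator under the moment assumptions of ZWY.

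The proof of ZWY has three layers. A perturbation expansion with remainder estimates reduces the problem to the entries $\langle(\hat C-C)\phi_j,\phi_k\rangle$ of the covariance error. The second moment of each entry is expanded into six terms according to which observation times coincide. Four of these terms and the bias are then bounded twice, once for individual $k$ and once as a tail sum.

We replace these layers as follows. First, the eigenvalue equation directly bounds the eigenfunction error by five times its linear term. Second, one product inequality controls the variance of the covariance estimator under any weights on its two sides. It yields both the variance part of the rate and the Hilbert–Schmidt variance bound. Third, the bias is bounded by multiplying operator norms.

The ingredients have precedents. Random halving is a standard decoupling device (Vershynin, 2018, Section 6.1). Bounds by the linear term are classical for small perturbations; see Kato (1995) and Wahl (2019, Corollary 4 and Remark 6). Our version is arranged to reach the exact threshold used by ZWY. The ideas of treating distant indices as one block and of cutting the Karhunen–Loève expansion at $j$ come from ZWY. Section 4.2 uses a continuity argument in the manner of Bauer and Fike (1960), and a coefficient identity familiar from Hall and Hosseini-Nasab (2006). Like Yan and Yao (2026), it treats approximation error and sampling error separately. No result of these papers is assumed.

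Section 2 describes the estimator, Section 3 states the results, and Section 4 proves them. The Appendix contains the proofs of two short lemmas and the counterexample.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and for the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The operator $f\otimes g$ has kernel $f(s)g(t)$. The relation $x\lesssim y$ means that $x$ is at most $y$ times a constant depending only on the kernel and on the constants in the assumptions. For a compact self-adjoint $A$, let $\lambda_k(A)$ be its $k$th largest positive eigenvalue, or zero if there is none. We use Weyl's inequality $|\lambda_k(A)-\lambda_k(A')|\le\|A-A'\|$.

## 2 Eigenfunction estimation from discrete observations

Let $X_1,\dots,X_n$ be independent copies of a centred process $X$ on $[0,1]$ with covariance $C=\sum_k\lambda_k\phi_k\otimes\phi_k$. Here $\lambda_1>\lambda_2>\dots>0$, and $\{\phi_k\}$ is an orthonormal basis of $L^2[0,1]$. Write $\xi_k=\langle X,\phi_k\rangle$, and $f_k=\langle f,\phi_k\rangle$ for a generic function $f$. We observe the pairs $(T_{il},X_{il})$, where
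$$X_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le i\le n,\quad 1\le l\le N,\quad N\ge2 .$$
The times are uniform on $[0,1]$, and the errors are identically distributed with mean zero and variance $\sigma^2$. All curves, times and errors are independent.

Let $K$ be a bounded symmetric density on $[-1,1]$ and let $0<h\le1/2$. Put $\kappa_t(s)=h^{-1}K\{(s-t)/h\}$, with $s-t$ reduced modulo one to $[-1/2,1/2)$. The local constant estimator of $C$ is
$$\hat C=\frac1n\sum_{i=1}^nU_i,\qquad U_i=\frac1{N(N-1)}\sum_{l\ne l'}W_{il}\otimes W_{il'},\qquad W_{il}=X_{il}\,\kappa_{T_{il}}. \tag{1}$$
The periodic convention is implicit in ZWY, who impose periodic boundary conditions and integrate over the whole kernel window at every point in their equation (13). Without it, even a constant function would have squared smoothing bias of order $h$.

Let $\hat\lambda_j=\lambda_j(\hat C)$, and let $\hat\phi_j$ be a corresponding unit eigenfunction with $\langle\hat\phi_j,\phi_j\rangle\ge0$. The smoothing operator $Sf(t)=\langle\kappa_t,f\rangle$ is self-adjoint, and is a contraction in both the $L^2$ and the supremum norm. Given $X_i$, the $W_{il}$ are independent and identically distributed with mean $SX_i$. Hence $\mathbb E\hat C=SCS$, and
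$$\Delta:=\hat C-C=Z+D,\qquad Z=\hat C-\mathbb E\hat C,\qquad D=SCS-C. \tag{2}$$

For a given $j$, let $\eta_j=\min_{k\ne j}|\lambda_j-\lambda_k|$, and note that $\eta_j<\lambda_j$. Define the projection and the reduced resolvent
$$P=\phi_j\otimes\phi_j,\qquad R=\sum_k r_k\,\phi_k\otimes\phi_k,\qquad r_j=0,\quad r_k=\frac1{\lambda_j-\lambda_k}\ \ (k\neq j). \tag{3}$$
Then $R(\lambda_j-C)=I-P$ and $\|R\|=1/\eta_j$. The linear term of $\hat\phi_j-\phi_j$ is $R\Delta\phi_j$. Its random part has norm $\|RZP\|_{\rm HS}$, and the main point of the proof is that $R$ and $P$ can be handled one at a time.

## 3 $L^2$ convergence

We work under the assumptions of ZWY.

**A.1** $\int\mathbb EX^4(t)\,dt<\infty$, $\sigma^2<\infty$, and $\mathbb E\xi_k^4\lesssim\lambda_k^2$ for all $k$.

**A.2** For some $a>1$ and all $k$, $\lambda_k\lesssim k^{-a}$ and $\lambda_k-\lambda_{k+1}\gtrsim k^{-a-1}$.

**A.3** For some $c>0$ and all $k$, $\|\phi_k\|_\infty\lesssim1$ and $\|\phi_k^{(p)}\|_\infty\lesssim k^{c/2}\|\phi_k^{(p-1)}\|_\infty$ for $p=1,2$. Moreover, $\phi_k(0)=\phi_k(1)$ and $\phi_k'(0)=\phi_k'(1)$.

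The number $m$ of components, as well as $N$ and $h$, may depend on $n$, subject to

**M.1** $\dfrac{m^{2a+2}}n\to0,\quad \dfrac{m^{2a+2}}{nN^2h^2}\to0,\quad h^4m^{2a+2}\to0,\quad h^4m^{2a+2c}=O(1)$.

The second condition is implied by its variant with $N$ in place of $N^2$, so both forms are covered. Let
$$\bar\eta_m=\min_{j\le m}\eta_j\gtrsim m^{-a-1},\qquad \Omega_m=\{\|\Delta\|_{\rm HS}<\bar\eta_m/2\}.$$
ZWY write $\eta_m$ in the definition of $\Omega_m$, and their proof uses it as a lower bound for every $\eta_j$ with $j\le m$. The notation $\bar\eta_m$ makes this explicit.

**Theorem 1.** *Assume (A.1)–(A.3) and (M.1).*

*(a) For $j=1,\dots,m$,*
$$\mathbb E\big(\|\hat\phi_j-\phi_j\|^2\mathbf 1_{\Omega_m}\big)\lesssim\frac{j^2}n\Big\{1+\Big(\frac{j^a}N\Big)^2\Big\}+\frac{j^a}{nNh}\Big(1+\frac{j^a}N\Big)+h^4j^{2c+2}. \tag{4}$$

*(b) If $C$ has bounded second derivatives, or if $a(2a-1)>3c$, then $\mathbb P(\Omega_m)\to1$.*

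Part (a) is the bound of ZWY. Its proof uses only the last condition in (M.1) and is valid for every $n$. The bound reduces to the fully observed rate $j^2/n$ when $N\gtrsim j^a$, $Nh\gtrsim j^{a-2}$ and $h^4j^{2c}\lesssim n^{-1}$.

ZWY assert $\mathbb P(\Omega_m)\to1$ without either condition in (b). For $c=2$ the second condition reads $a>2$, and the next result shows that this threshold is sharp.

**Proposition 2.** *For $c=2$ and every $a\in(1,2]$, there are a Gaussian process and sequences $m,N,h$ satisfying (A.1)–(A.3) and (M.1) for which $\mathbb P(\Omega_m)\to0$.*

This concerns the 2022 formulation. The journal version (Zhou et al., 2025) includes a second-order smoothness assumption on $C$, as noted by Bourarach et al. (2026, Section 2). In any case, the defect lies only in the choice of event. Both conclusions hold under the original assumptions once $\Omega_m$ is enlarged to
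$$\Omega_m^*=\Omega_m\cup\{\|Z\|_{\rm HS}\le\bar\eta_m/4\}.$$

**Theorem 3.** *Assume only (A.1)–(A.3) and (M.1). Then $\mathbb P(\Omega_m^*)\to1$. For all large $n$ and all $j\le m$, (4) holds with $\Omega_m^*$ in place of $\Omega_m$.*

When the event has probability tending to one, the same bound holds for the conditional expectation given that event.

## 4 Proofs of the theorems in Section 3

Fix $j\le m$. We first record elementary bounds for $B=S-I$ and for $R$.

By (A.3), the periodic extension of $\phi_k$ has a Lipschitz derivative. Taylor's formula with integral remainder and the symmetry of $K$ give
$$\|B\phi_k\|\le h^2\|\phi_k''\|\lesssim h^2k^c\ \text{ for all }k,\qquad\text{so that}\quad\|B\phi_k\|\lesssim j^{-a}\ \text{ for }k\le2j, \tag{5}$$
because $h^2j^{a+c}\lesssim1$. Cutting the expansion of $f$ at $j$ and using $\|B\|\le2$, we get
$$\|Bf\|\lesssim j^{-a}\sum_{k\le j}|f_k|+\Big(\sum_{k>j}f_k^2\Big)^{1/2}. \tag{6}$$

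Between $\lambda_j$ and $\lambda_k$ lie at least $\min(|k-j|,j)$ consecutive gaps with index at most $2j$. By (A.2),
$$|r_k|\lesssim\frac{j^{a+1}}{\min(|k-j|,j)}\ \ (k\ne j),\qquad\text{so that}\quad\|R\|^2\le\sum_{k\le2j}r_k^2\lesssim j^{2a+2}. \tag{7}$$
Separating the indices with $|k-j|\le j/2$ from the others gives
$$\|Rf\|^2\lesssim j^{2a+2}\max_{|k-j|\le j/2}f_k^2+j^{2a}\|f\|^2. \tag{8}$$

### 4.1 Proof of Theorem 1

We use two lemmas, both proved in the Appendix.

**Lemma 4.** *If $\|\Delta\|_{\rm HS}<\eta_j/2$, then $\|\hat\phi_j-\phi_j\|\le5\|R\Delta\phi_j\|$.*

**Lemma 5.** *Under (A.1), for all deterministic bounded self-adjoint operators $A_1,A_2$,*
$$\mathbb E\|A_1ZA_2\|_{\rm HS}^2\lesssim\frac{v(A_1)\,v(A_2)}n,\qquad\text{where}\quad v(A)=\big(\mathbb E\|ASX\|^4\big)^{1/2}+\frac1N\sup_t\|A\kappa_t\|^2 .$$

Since $\mathbb EZ=0$ and $\|RZ\phi_j\|=\|RZP\|_{\rm HS}$, the lemmas give
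$$\mathbb E\big(\|\hat\phi_j-\phi_j\|^2\mathbf 1_{\Omega_m}\big)\le25\,\mathbb E\|R\Delta\phi_j\|^2\lesssim\|RD\phi_j\|^2+\frac{v(P)\,v(R)}n. \tag{9}$$

**Step 1: the bias.** Taking $f=Cg$ with $\|g\|\le 1$ in (6) shows that $\|BC\|\lesssim j^{-a}$. Since $S=I+B$, for every $k$ we have
$$D\phi_k=(C+BC+\lambda_k)B\phi_k. \tag{10}$$
Take $k=j$, write $C+\lambda_j=(C-\lambda_j)+2\lambda_j$, and recall that $\|R(C-\lambda_j)\|=1$. By (5) and (7),
$$\|RD\phi_j\|\le\big\{1+\|R\|(2\lambda_j+\|BC\|)\big\}\|B\phi_j\|\lesssim h^2j^{c+1}.$$

**Step 2: the variance.** We have $|\langle\kappa_t,\phi_k\rangle|\le\|\phi_k\|_\infty\lesssim1$ and $\|\kappa_t\|^2\lesssim h^{-1}$. With (8), this gives
$$\|P\kappa_t\|^2\lesssim1,\qquad\|R\kappa_t\|^2\lesssim j^{2a+2}+j^{2a}h^{-1}.$$

Next, write $SX=X+BX$. By (5), $|\langle BX,\phi_k\rangle|=|\langle X,B\phi_k\rangle|\lesssim j^{-a}\|X\|$ for $k\le2j$. By (6), $\|BX\|^2\lesssim j^{1-2a}\|X\|^2+\sum_{k>j}\xi_k^2$. Applying (8) to $BX$, we obtain
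$$\|PSX\|^2\lesssim\xi_j^2+j^{-2a}\|X\|^2,\qquad\|RSX\|^2\lesssim\sum_kr_k^2\xi_k^2+j^2\|X\|^2+j^{2a}\sum_{k>j}\xi_k^2 .$$
Both right-hand sides have the form $\sum_kb_k\xi_k^2$ with $b_k\ge0$. By Minkowski's inequality and (A.1), the root mean square of such a sum is $\lesssim\sum_kb_k\lambda_k$. Now $\sum_{k>j}\lambda_k\lesssim j^{1-a}$, and the identity $r_k^2\lambda_k=\lambda_jr_k^2-r_k$ together with (7) gives
$$\sum_kr_k^2\lambda_k\lesssim\lambda_j\sum_{k\le2j}r_k^2+2j\|R\|+j^{2a}\sum_{k>2j}\lambda_k\lesssim j^{a+2}.$$
Therefore
$$v(P)\lesssim j^{-a}\Big(1+\frac{j^a}N\Big),\qquad v(R)\lesssim j^a\Big\{j^2\Big(1+\frac{j^a}N\Big)+\frac{j^a}{Nh}\Big\}.$$
Substituting these bounds and Step 1 into (9) shows that $\mathbb E\|R\Delta\phi_j\|^2$ is bounded by the right-hand side of (4), up to a constant. This proves (a).

**Step 3: the probability of $\Omega_m$.** Since $v(I)\lesssim1+(Nh)^{-1}$, Lemma 5 and (M.1) give
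$$\mathbb E\|Z\|_{\rm HS}^2\lesssim n^{-1}\{1+(Nh)^{-2}\}=o(m^{-2a-2}). \tag{11}$$
Also $D=BCS+CB$, so $\|D\|_{\rm HS}^2\le4\sum_k\lambda_k^2\|B\phi_k\|^2$. By Markov's inequality, it suffices to show that this sum is $o(m^{-2a-2})$.

If $C$ has bounded second derivatives, then $\lambda_k\phi_k''(s)=\int\partial_s^2C(s,t)\phi_k(t)\,dt$. By (5) and Parseval's identity, the sum is at most $h^4\iint(\partial_s^2C)^2=o(m^{-2a-2})$.

Suppose instead that $a(2a-1)>3c$. With $\theta=(a+1)/(a+c)$, this says that $2a-2c\theta>1$. We have
$$m^{a+1}\|B\phi_k\|\lesssim m^{a+1}\min(1,h^2k^c)\lesssim k^{c\theta}.$$
For $\theta\le1$, the last step uses $\min(1,x)\le x^\theta$ and $h^2m^{a+c}\lesssim1$. For $\theta>1$, it uses $h^2m^{a+1}\lesssim1$. The left-hand side tends to zero for each fixed $k$, and $\sum_k\lambda_k^2k^{2c\theta}<\infty$. Dominated convergence proves (b). ∎

### 4.2 Proof of Theorem 3

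By (11), $\mathbb P(\Omega_m^*)\to1$. In view of Theorem 1(a), we may work on the event $\|Z\|_{\rm HS}\le\bar\eta_m/4$. We first check that
$$h^2m^{c+1}\to0,\qquad m^a\|D\|\to0. \tag{12}$$
The first limit holds because $h\to0$, $h^2m^{a+c}\lesssim1$ and $c+1<a+c$. For the second, fix an integer $L\ge1$ and write
$$\tfrac12\|D\|\le\|BC\|\le\Big(\sum_{k\le Lm}\lambda_k^2\|B\phi_k\|^2\Big)^{1/2}+2\lambda_{Lm+1}.$$
Here $m^a\|B\phi_k\|\lesssim L^c$ for $k\le Lm$, and $m^a\|B\phi_k\|\to0$ for each fixed $k$. Dominated convergence gives $\limsup m^a\|D\|\lesssim L^{-a}$, and $L$ is arbitrary. This proves (12). In particular, $\|\Delta\|\lesssim j^{-a}$ on our event. All $o(1)$ terms below are deterministic and uniform in $j\le m$.

Let $\|f\|\le1$ and $\|Cf\|\lesssim j^{-a}$. For $|k-j|\le j/2$, (10) gives
$$|\langle Df,\phi_k\rangle|=|\langle(C+CB+\lambda_k)f,B\phi_k\rangle|\lesssim h^2j^{c-a}.$$
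By (8) and (12),
$$\|RDf\|\le O(h^2j^{c+1})+o(1)\|f\|. \tag{13}$$

Let $\mu=\lambda_j\pm\eta_j/2>0$ and $G=(\mu-C)^{-1}$. Then $\|G\|\le2/\eta_j$ and $|\mu-\lambda_k|^{-1}\le2|r_k|$ for $k\ne j$. Hence (8) and (13) also hold with $G$ in place of $R$. Suppose that $(C+t\Delta)f=\mu f$ for a unit vector $f$ and some $t\in[0,1]$. Then $\|Cf\|\lesssim j^{-a}$ and $f=tG\Delta f$, so
$$1\le\|GZf\|+\|GDf\|\le\tfrac12+o(1),$$
which is impossible for large $n$. The map $t\mapsto\lambda_j(C+t\Delta)$ is continuous by Weyl's inequality and avoids both values of $\mu$. Thus $|\hat\lambda_j-\lambda_j|<\eta_j/2$.

Write $\hat\phi_j=\alpha\phi_j+w$ with $w\perp\phi_j$ and $0\le\alpha\le1$. Since $\|Cw\|\le\|C\hat\phi_j\|\le\hat\lambda_j+\|\Delta\|\lesssim j^{-a}$, (13) applies to $w$. For $k\ne j$ we have $(\hat\lambda_j-\lambda_k)w_k=\langle\Delta\hat\phi_j,\phi_k\rangle$ and $|\hat\lambda_j-\lambda_k|^{-1}\le2|r_k|$. Using also $\|RZ\|\le1/4$, we get
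$$\|w\|\le2\|R\Delta\hat\phi_j\|\le2\|R\Delta\phi_j\|+\{\tfrac12+o(1)\}\|w\|+O(h^2j^{c+1}).$$
So for large $n$,
$$\|\hat\phi_j-\phi_j\|^2=2(1-\alpha)\le2\|w\|^2\lesssim\|R\Delta\phi_j\|^2+h^4j^{2c+2}.$$
The expectation of the right-hand side was bounded in Section 4.1. ∎

## 5 Conclusion

The variance part of the rate of Zhou, Wei and Yao is the product $v(P)v(R)/n$. The first factor measures how variable the $j$th score is when computed from $N$ noisy points. The second measures how the inverse eigengaps amplify the remaining directions. Decoupling separates the two factors before any calculation is made, and this is what shortens the proof. We have not treated the uniform convergence or eigenvalue results of ZWY.

## Appendix

### S.1 Proofs of lemmas

**Proof of Lemma 4.** By Weyl's inequality, $|\hat\lambda_j-\lambda_j|<\eta_j/2$. Every other $\hat\lambda_k$, and every nonpositive number, is farther than $\eta_j/2$ from $\lambda_j$. So $\hat\lambda_j$ is the point of the spectrum of $\hat C$ nearest to $\lambda_j$, and
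$$|\hat\lambda_j-\lambda_j|\le\|(\hat C-\lambda_j)\phi_j\|=\|\Delta\phi_j\|.$$
Write $\hat\phi_j=\alpha\phi_j+\beta u$, where $\alpha,\beta\in[0,1]$ and $u\perp\phi_j$ is a unit vector. Applying $R$ to $(\lambda_j-C)\hat\phi_j=\Delta\hat\phi_j-(\hat\lambda_j-\lambda_j)\hat\phi_j$ gives
$$\beta u=\alpha R\Delta\phi_j+\beta R\{\Delta u-(\hat\lambda_j-\lambda_j)u\}.$$
As $u$ and $\phi_j$ are orthonormal, the vector in braces has norm at most
$$\|\Delta u\|+\|\Delta\phi_j\|\le\sqrt2\,\|\Delta\|_{\rm HS}\le\eta_j/\sqrt2 .$$
Hence $\beta\le\|R\Delta\phi_j\|+\beta/\sqrt2$. Finally, $\|\hat\phi_j-\phi_j\|^2=2(1-\alpha)\le2\beta^2$ and $\sqrt2/(1-1/\sqrt2)<5$. ∎

**Proof of Lemma 5.** The $U_i$ in (1) are independent and identically distributed, so $\mathbb E\|A_1ZA_2\|_{\rm HS}^2\le n^{-1}\mathbb E\|A_1U_1A_2\|_{\rm HS}^2$. Drop the subject index. For $J\subset\{1,\dots,N\}$, let $\bar W_J$ be the average of the $W_l$ with $l\in J$.

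Averaging $\bar W_J\otimes\bar W_{J^c}$ over all $J$ of size $\lfloor N/2\rfloor$ gives every ordered pair $l\ne l'$ the same weight, and therefore gives $U$. By convexity and exchangeability, for any one such $J$,
$$\mathbb E\|A_1UA_2\|_{\rm HS}^2\le\mathbb E\big(\|A_1\bar W_J\|^2\,\|A_2\bar W_{J^c}\|^2\big).$$
Given $X$, the two averages are independent. Each is an average of at least $N/3$ independent terms with mean $SX$, and
$$\mathbb E(\|AW_l\|^2\mid X)=\int\{X^2(t)+\sigma^2\}\|A\kappa_t\|^2\,dt.$$
So either average $\bar W$ satisfies
$$\mathbb E(\|A\bar W\|^2\mid X)\le V(A):=\|ASX\|^2+\frac3N(\|X\|^2+\sigma^2)\sup_t\|A\kappa_t\|^2 .$$
Since $\mathbb E\|X\|^4<\infty$, we have $\mathbb EV(A)^2\lesssim v(A)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|A_1UA_2\|_{\rm HS}^2\le\mathbb E\{V(A_1)V(A_2)\}\lesssim v(A_1)v(A_2).\qquad∎$$

### S.2 Proof of Proposition 2

Let $X$ be Gaussian with $\lambda_k=k^{-a}$ and
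$$\phi_1=1,\qquad\phi_{2l}(t)=\sqrt2\cos(2\pi lt),\qquad\phi_{2l+1}(t)=\sqrt2\sin(2\pi lt).$$
Then (A.1)–(A.3) hold with $c=2$, and $\bar\eta_m=\eta_m\le am^{-a-1}$. For large $n$, take any $N\ge2$, $m=\lfloor\log n\rfloor$ and $h=Lm^{-(a+2)/2}$, where $L$ is a constant. Condition (M.1) holds.

We have $S\phi_k=s_k\phi_k$ with $s_k=\int K(u)\cos(2\pi\lfloor k/2\rfloor hu)\,du$. By the Riemann–Lebesgue lemma, there is a constant $k_0$ such that $s_k^2\le1/2$ whenever $k\ge k_0/h$. Hence, for some $c_0>0$ depending only on $a$ and $K$,
$$\|D\|_{\rm HS}^2=\sum_kk^{-2a}(1-s_k^2)^2\ge c_0h^{2a-1}\ge c_0L^{2a-1}m^{-2a-2}.$$
The last step uses $(a+2)(2a-1)/2\le2a+2$, which holds for $1<a\le2$. Choose $L$ so large that $\|D\|_{\rm HS}\ge\eta_m$. On $\Omega_m$ we then have $\|Z\|_{\rm HS}\ge\|D\|_{\rm HS}-\|\Delta\|_{\rm HS}>\eta_m/2$, which has probability tending to zero by (11). ∎
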